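# Deterministic Annealing and a Quasi-Polynomial Volume Algorithm for Sparse Packing Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for the volume of a packing polytope $\{x\ge 0: Ax\le \mathbf 1\}$, where $A\ge 0$ has at most $\Delta$ nonzero entries in each row and column. After a diagonal scaling, it reaches relative error $\varepsilon$ in time $\exp((\Delta\log(n/\varepsilon))^{O(1)})$, which is quasi-polynomial for polylogarithmic $\Delta$. The nonzero entries are arbitrary positive numbers, and the rows may be replaced by down-closed convex constraints given by oracles. The algorithm is simulated annealing driven by noise with limited independence.

## 1 Introduction

Dyer, Frieze and Kannan [10] showed that the volume of a convex body can be approximated in randomized polynomial time. Lovász and Vempala [19] reached $O^*(n^4)$ oracle calls by simulated annealing: they start from an exponential density concentrated at the tip of a cone, and heat it until it is uniform. Later refinements need $O^*(n^3)$ calls [7, 18]. For a body accessible only through an oracle, the randomness cannot be removed [11, 2]. Whether it can be removed for an explicit polytope is a long-standing question (see [8]).

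For general polytopes, efficient deterministic estimates lose an exponential factor [4]; see also [25] for refinements of the ellipsoid bound. Relative error $\varepsilon$ has been reached mainly in two situations. One is a cube cut by very few constraints (see [14]). The other is a sparse system of weak constraints.

The standard test case for the second is the fractional stable set polytope $\{x\in[0,1]^V: x_u+x_v\le 1 \text{ for } uv\in E\}$ of a graph of bounded degree $\Delta$. Gamarnik and Smedira [13] treat its truncation to $x_v\le\frac12+O(\Delta^{-2})$ in quasi-polynomial time. Bencs and Regts [5] reach $\frac12+O(\Delta^{-1})$ in polynomial time. Guo and N [15] handle a similar truncation of the fractional matching polytope, and Barvinok [3] gives a general criterion in terms of small Lipschitz constants. These results rest on decay of correlations or on the absence of complex zeros. To our knowledge, the untruncated polytopes have remained open.

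We show that the constraints need not be weak. Call $K$ a *$\Delta$-sparse packing body* if
$$K=\{x\in\mathbb R_+^n:\ \|x\|_j\le 1\quad (j=1,\dots,m)\},$$
where $\|\cdot\|_j$ is a seminorm depending only on the $|x_i|$ with $i\in S_j$, each $S_j$ has between $1$ and $\Delta$ elements, and each $i$ lies in at most $\Delta$ of the sets $S_j$. The body is *normalized* if $\max_j\|e_i\|_j=1$ for every $i$. A bounded body can be normalized by scaling the coordinates.

**Theorem 1.1** *Let $K$ be a normalized $\Delta$-sparse packing body, given by the sets $S_j$ and a membership oracle for each constraint. For $0<\varepsilon\le1/2$, its volume can be approximated deterministically to relative error $\varepsilon$ with*
$$\exp\Big(\big(\Delta\log(n/\varepsilon)\big)^{O(1)}\Big)$$
*oracle calls and bit operations.*

**Corollary 1.2** *Within this bound, times a polynomial in the input length, one can approximate deterministically*

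*(a) the volume of any rational polytope $\{x\ge0:Ax\le\mathbf 1\}$ with $A\ge0$ and at most $\Delta$ nonzero entries per row and column, including the fractional stable set and matching polytopes of graphs of maximum degree $\Delta$;*

*(b) the number of linear extensions of an $n$-element poset in which every element is comparable to fewer than $\Delta$ others.*

This does not settle the question for general polytopes, since both sparsity and the packing form are used. For constraints given by oracles, an exponential dependence on $\Delta$ is necessary (Sec. 5).

We follow the heating scheme of [19], with the origin as the tip. The substitution $x_i=v_i^2$ makes every density on the way strongly logconcave. We blur these densities with a small Gaussian and track them by a Langevin walk, which is then a contraction. The position of the walk turns out to be an analytic function of its noise, with bounds independent of the number of noise variables. It is therefore very close to a polynomial of low degree.

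This alone does not allow limited independence, because a small sample space could lie entirely where the polynomial is wrong. Sparsity excludes this. At a typical point, each coordinate of the drift is determined by a few coordinates of the position. So the claim that the polynomials obey the recursion of the walk can be checked by local tests, and we show that limited independence preserves these tests. Since the recursion is a contraction, anything that obeys it approximately stays close to the walk.

Several ingredients are borrowed. Square-root coordinates were used by Klartag [17], and Langevin walks on blurred densities by Saremi and Hyvärinen [22]. Lemma 3.1 iterates the Poincaré inequality along Appell polynomials, a device known from work on cumulants of logconcave measures. Lemma 3.2 uses a tail-space estimate of the kind proved by Mendel and Naor [20]. The Fourier step in Lemma 3.4 is in the spirit of [9], and the counting in Lemma 4.4 comes from the algorithmic local lemma [1]. A different derandomization of Markov chains, which explores a short history of each variable, appears in [12].

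## 2 The volume algorithm

Assume $n,\Delta\ge2$. Normalization gives $[0,1/\Delta]^n\subseteq K\subseteq[0,1]^n$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $G$ for a standard Gaussian vector. The norm $\|\cdot\|_p$ of a random variable is its $L^p$ norm.

### 2.1 The square-root substitution

For $a\ge0$ let
$$Z(a)=\int_K e^{-a(x_1+\dots+x_n)}\,dx .$$
Put $x_i=v_i^2$ and $N_j(v)=\|(v_1^2,\dots,v_n^2)\|_j^{1/2}$. The seminorm $\|\cdot\|_j$ is monotone in each $|x_i|$ and squaring is convex, so $\{N_j\le1\}$ is convex. Hence $N_j$ is again a monotone seminorm, and normalization gives
$$N_j(v)\le |v_{S_j}|. \tag{1}$$

For a set $J$ of constraints, let $\mu_{a,J}$ have density proportional to $v_1\cdots v_n\,e^{-a|v|^2}$ on
$$\{v\in[0,1]^n: N_j(v)\le1\text{ for all } j\in J\}.$$
We drop $J$ when it contains all constraints. The negative logarithm of the density has Hessian at least $I$. Moreover,
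$$-\frac{d}{da}\ln Z(a)=\mathsf E|V|^2,\qquad V\sim\mu_a. \tag{2}$$

### 2.2 The ideal walk

Let $L$ be the least even integer above $C_0\Delta\ln(n/\varepsilon)$, where $C_0$ is a large constant. Set
$$a_0=2^L,\qquad \theta=2^{-4L},\qquad T=2^{9L},\qquad a_t=a_0-t\theta^2,$$
$$\rho=\Delta^{-7}/400,\qquad \sigma=L^{-12},\qquad s=5L,\qquad \delta=e^{-L^7}.$$
Then $a_T=0$ and $\rho/(\sigma\sqrt\Delta)\ge L^4$. The symbol $\lesssim$ hides a fixed power of $Ln/\varepsilon$. By the choice of $C_0$, each such factor is at most $2^{L/10}$.

For a measure $\pi$ and a point $y$, let $\pi^y$ be the probability measure proportional to $e^{-|v-y|^2/2\sigma^2}\pi(dv)$. Let $F_{a,J}(y)$ be the mean of $\mu_{a,J}^y$. The *ideal walk* is
$$Y_0=\sigma g_0,\qquad Y_{t+1}=(1-\theta)Y_t+\theta M_t+\sigma\sqrt{\theta(2-\theta)}\;g_{t+1}, \tag{3}$$
where $M_t=F_{a_t}(Y_t)$ and $g=(g_0,\dots,g_T)$ is standard Gaussian.

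### 2.3 The deterministic walk

Two constraints are *adjacent* if their sets $S_j$ meet. Constraint $j$ is *tight* at $y$ if $N_j(y)>1-4\rho$. The tight constraints involving coordinate $i$ lie in one connected component of tight constraints. Call this component $J_i(y)$, and let it be empty if there are none.

**Drift subroutine.** Given $a,y,i$, return $0$ if $|y|_\infty>4$ or $|J_i(y)|\ge s\Delta^4$. Otherwise return $F_{a,J_i(y)}(y)_i$ to within $2^{-3L}$.

The required number is a ratio of two integrals over a down-closed subset of a unit cube of dimension $\ell=L^{O(1)}$. The integrands are bounded by $1$ and $2^{O(L)}$-Lipschitz. The cube $[0,2^{-L}]^\ell$ contributes at least $\exp(-L^{O(1)})$ to the denominator. The boundary of a down-closed set meets a fraction $O(\ell h)$ of the cells of a grid of mesh $h$. So Riemann sums implement the subroutine in time $\exp(L^{O(1)})$.

Below, $\Phi$ is the standard normal distribution function and $C_1$ is a sufficiently large constant.

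> **Volume algorithm:**
>
> **V1.** Set $d=L^{C_1}$ and find a prime $q\in[2^{40L},2^{40L+1}]$. A *seed* is a polynomial of degree less than $4d$ over $\mathbb F_q$.
>
> **V2.** For every seed, do the following.
>
> - Evaluate it at $n(T+1)$ fixed distinct points, obtaining $u_{t,i}\in\{0,\dots,q-1\}$. Put $z'_{t,i}=\Phi^{-1}((u_{t,i}+\frac12)/q)$.
> - Run (3) with $z'$ in place of $g$ and the drift subroutine in place of $F_{a_t}$, computing each new coordinate to within $2^{-10L}$. Call the points $\tilde Y_t$.
>
> **V3.** Let $W_t$ be the average of $\min(|\tilde Y_t|^2,16n)$ over all seeds. Return
> $$a_0^{-n}\exp\Big(\theta^2\sum_{t<T}(W_t-n\sigma^2)\Big).$$

There are $q^{4d}$ seeds, so the running time is $\exp(L^{O(1)})$.

### 2.4 Outline of analysis

1. With the ideal walk, the formula in V3 is accurate (Lemma 4.1).
2. The ideal walk is analytic in its noise (Lemma 4.2). So it has polynomial proxies that, under limited independence, still pass analytic tests on few coordinates (Lemmas 3.3, 3.4).
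3. The drift is local when the tight constraints form small components, and they do (Lemmas 4.3, 4.4).
4. Hence the proxies obey (3), and contraction ties them to the computed walk (Sec. 4.4).

## 3 Analysis tools

### 3.1 Logconcavity

We use the Brascamp–Lieb inequality [6]. If a probability density on a convex set is $e^{-f}$ with $f-\alpha|v|^2/2$ convex, then $\mathsf{Var}(h)\le\alpha^{-1}\mathsf E|\nabla h|^2$ for smooth $h$.

Since $\nabla F_a(y)=\mathrm{Cov}(\mu_a^y)/\sigma^2$, this gives
$$0\preceq\nabla F_a\preceq(1-c)I,\qquad c=\frac{\sigma^2}{1+\sigma^2}\ge\frac{\sigma^2}{2}. \tag{4}$$
In particular, $y\mapsto(1-\theta)y+\theta F_a(y)$ contracts distances by the factor $1-c\theta$.

**Lemma 3.1** *Let $\pi$ be a compactly supported logconcave measure or Lebesgue measure, and let $u(y)=\int f\,d\pi^y$ with $f$ bounded on the support of $\pi$. For $k\ge1$,*
$$|\nabla^ku(y)|\le k!\,\sigma^{-k}\sqrt{\mathsf{Var}_{\pi^y}(f)} .$$
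*If $0\le f\le1$, then $u$ extends holomorphically to $|\mathrm{Im}\,y|<\sigma$, and $|u|,|1-u|\le 2$ on $|\mathrm{Im}\,y|\le\sigma/2$.*

**Proof.** Take expectations under $\pi^y$ and put
$$R(h,v)=e^{\langle h,v\rangle/\sigma^2}\big/\,\mathsf E e^{\langle h,V\rangle/\sigma^2}.$$
Then $u(y+h)=\mathsf E[f(V)R(h,V)]$. For a symmetric $k$-tensor $H$, let $p_H(v)=\langle H,\nabla_h^kR(0,v)\rangle$.

Since $\mathsf ER=1$, we have $\mathsf Ep_H=0$ for $k\ge1$. Since $\nabla_vR=hR/\sigma^2$, we have $\partial_ip_H=k\sigma^{-2}p_{H(e_i,\cdot)}$. The Brascamp–Lieb inequality and induction on $k$ give
$$\mathsf Ep_H^2\le k^2\sigma^{-2}\sum_i\mathsf Ep_{H(e_i,\cdot)}^2\le k!^2\sigma^{-2k}|H|^2 .$$
Now $\langle H,\nabla^ku(y)\rangle=\mathrm{Cov}(f,p_H)$, which proves the bound. The last assertion follows by summing the Taylor series. □

### 3.2 Polynomials and limited independence

Here norms are taken under the standard Gaussian measure in any dimension. Let $U_w$ be the Ornstein–Uhlenbeck semigroup, which multiplies the Hermite component of degree $j$ by $e^{-wj}$. We need two classical facts:

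- $\|U_{0.6}f\|_4\le\|f\|_2$ (hypercontractivity [21]).
- $U_w$ is a holomorphic family of contractions on $L^4$ for $|\arg w|<\pi/4$ [24, Ch. III].

**Lemma 3.2** *Let $\Lambda\ge1$. Suppose that $\|f\|_6\le B$ and $\|\,|\nabla^kf|\,\|_2\le B\,k!\,\Lambda^k$ for all $k\ge1$. For every integer $\ell\ge1$ there is a polynomial $P$ of degree $O(\Lambda^4\ell^5)$ with $\|f-P\|_4\le B2^{-\ell}$.*

**Proof.** Let $\mathcal P$ be the space of polynomials of degree less than $d$. We first show that for $0<u<1$ and $\|h\|_4\le1$,
$$\mathrm{dist}_{L^4}(U_uh,\mathcal P)\le e^{-0.4du^2}. \tag{5}$$
By duality, it suffices to bound $\psi(w)=\mathsf E[\varphi\,U_wh]$ at $w=u$, where $\|\varphi\|_{4/3}=1$ and $\varphi$ annihilates $\mathcal P$. Inside the triangle with vertices $0,1\pm i$, the function $\psi$ is holomorphic and $|\psi|\le1$. On the side $\mathrm{Re}\,w=1$, hypercontractivity gives
$$|\psi(w)|\le\|U_{w-0.6}h_{\ge d}\|_2\le e^{-0.4d},$$
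where $h_{\ge d}$ is the part of $h$ of Hermite degree at least $d$. On the other two sides $\mathrm{Re}\,w^2=0$. The maximum principle for $e^{0.4dw^2}\psi(w)$ proves (5).

Now assume $B=1$ and put $k=2\ell+2$. The Hermite components $f_j$ satisfy
$$\sum_j j(j-1)\cdots(j-k+1)\|f_j\|_2^2=\mathsf E|\nabla^kf|^2\le(k\Lambda)^{2k}.$$
With $j_0=2^{14}k^2\Lambda^2$, this implies $\sum_{j\ge j_0}\|f_j\|_2^2\le2^{-13k}$.

Let $u=2^{-7}/j_0$ and $R=(I-U_u)^kf$. Then $\|R\|_2^2\le2^{-14k}+2^{-13k}$ and $\|R\|_6\le2^k$. By Hölder's inequality,
$$\|R\|_4\le\|R\|_2^{1/4}\|R\|_6^{3/4}\le2^{(1-7k)/8}.$$
Also $f-R=U_uh$ with $\|h\|_4\le2^k$. By (5) with $d=\lceil5k/u^2\rceil$, this function is within $2^{-k}$ of $\mathcal P$. The two errors sum to at most $2^{-\ell}$. □

Call a smooth function $X$ *$\Lambda$-tame* if
$$\sum_{k\ge1}\frac{|\nabla^kX|}{k!\,\Lambda^k}\le1\ \text{ everywhere},\qquad \|X\|_p\le2\sqrt p\ \text{ for all } p\ge1 .$$
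A random vector $z$ is *$k$-wise Gaussian* if any $k$ of its coordinates are independent standard normals. Polynomials of degree at most $k$ then have their Gaussian expectations.

The next lemma controls high powers of a polynomial using only $L^4$ approximation.

**Lemma 3.3** *Given $\Lambda\ge1$, an integer $D\ge2$ and $0<\eta<1/3$, there are $\eta'\in(0,\eta]$ and $d\le(\Lambda D\ln(1/\eta))^{O(1)}$ with the following properties.*

*(a) Every $\Lambda$-tame $X$ has a* proxy*: a polynomial $\hat X$ of degree at most $d$ with $\|X-\hat X\|_4\le\eta'$.*

*(b) For every proxy $\hat X$ and every $4d$-wise Gaussian $z$, there is an event $\mathcal E$ such that*
$$\big|\mathsf E[\hat X(z)^r\mathbf 1_{\mathcal E}]-\mathsf EX^r\big|\le\eta\qquad(r=0,\dots,D).$$

**Proof.** Put $B=(6\sqrt D)^D$, $H=20B/\eta$ and $\eta'=\eta/(20BDH^D)$. Leibniz's rule gives $|\nabla^kX^r|\le k!\Lambda^k(1+|X|)^r$, and $\|(1+|X|)^D\|_6\le B$. By Lemma 3.2, there are polynomials $P_r$ of degree at most $d$ with $\|X^r-P_r\|_4\le\eta'$ for $1\le r\le D$. This proves (a).

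For (b), take $P_1=\hat X$ and set $R_r=P_{r+1}-P_1P_r$. Then
$$R_r=(P_{r+1}-X^{r+1})+X(X^r-P_r)+(X-P_1)P_r,$$
so $\|R_r\|_2\le7B\eta'$. As $R_r^2$ has degree at most $4d$, the same bound holds under $z$.

Let $\mathcal E=\{|\hat X(z)|\le H\}$. Its complement has probability at most $16/H^2$, which settles $r=0$. For $r\ge1$, use
$$P_r-P_1^r=\sum_{j=1}^{r-1}P_1^{r-1-j}R_j$$
on $\mathcal E$, and Cauchy–Schwarz for $P_r$ on the complement. This gives
$$\big|\mathsf E[\hat X(z)^r\mathbf 1_{\mathcal E}]-\mathsf EX^r\big|\le7BDH^D\eta'+\frac{8B}{H}+\eta'\le\eta .\qquad\square$$

**Lemma 3.4** *Let $X=(X_1,\dots,X_\ell)$ have $\Lambda$-tame coordinates. Let $\phi\ge0$ on $\mathbb R^\ell$ extend holomorphically to a neighborhood of the tube $|\mathrm{Im}\,w|_\infty\le\tau$, where $\tau\le1$. Suppose $|\phi(w)|\le A(1+|w|)^2$ on this tube, with $A\ge1$. If $D$ is even, and $D$ and $\ln(1/\eta)$ exceed a fixed polynomial in $\ell$, $1/\tau$ and $\ln(A/\delta)$, then for any proxies and any $4d$-wise Gaussian $z$,*
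$$\mathsf E\big[\phi(\hat X(z))\,\mathbf 1_{|\hat X(z)|_\infty\le3}\big]\le e^9\,\mathsf E\phi(X)+\delta .$$

**Proof.** If $|\omega|_1\le\Omega$, then $W=\langle\omega,X\rangle/\Omega$ is tame, with proxy $\langle\omega,\hat X\rangle/\Omega$. For $D\ge(4e\Omega)^2$ we have $\Omega^D\mathsf EW^D/D!\le2^{-D}$. Expand $e^{i\Omega W}$ with a remainder of order $D$ and apply Lemma 3.3. The characteristic functions of $X$ and $\hat X(z)$ then differ at $\omega$ by at most
$$\beta=2^{1-D}+(1+e^\Omega)\eta .$$

Let $\psi(w)=\phi(w)\exp(-\sum_iw_i^2/\ell)$. Shifting contours bounds its Fourier transform by $A'e^{-\tau|\omega|_1}$, where $\ln A'=O(\ln A+\ell\ln 2\ell)$. By Fourier inversion,
$$|\mathsf E\psi(\hat X(z))-\mathsf E\psi(X)|\le A'(4/\tau)^\ell\big(\beta+2e^{-\tau\Omega/2}\big).$$
Choose first $\Omega$, and then $D$ and $\eta$, to make this at most $e^{-9}\delta$. On $\mathbb R^\ell$ we have $e^{-9}\phi\,\mathbf 1_{|w|_\infty\le3}\le\psi\le\phi$, and the lemma follows. □

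## 4 Analysis of the volume algorithm

We will use Harris's inequality [16]: conditioning a product measure on a decreasing event cannot raise the probability of an increasing event. Both $\mu_{a,J}$ and $\mu_{a,J}^y$ arise by such conditioning.

### 4.1 Tracking the temperature

**Lemma 4.1** *For each $t$, the point $Y_t$ can be coupled with a point $Y_t^*$ distributed as $V+\sigma G$, with $V\sim\mu_{a_t}$ independent of $G$, so that $\mathsf P(|Y_t-Y_t^*|>\rho)\le\delta$. Moreover,*
$$\Big|\ln\mathrm{vol}(K)+n\ln a_0-\theta^2\sum_{t<T}\big(\mathsf E|Y_t|^2-n\sigma^2\big)\Big|\lesssim2^{-L}.$$

**Proof.** For $V\sim\mu_a$, the density of $V+\sigma G$ has logarithmic gradient $(F_a(y)-y)/\sigma^2$. It is therefore stationary for
$$dY=(F_a(Y)-Y)\,du+\sigma\sqrt2\,dB_u .$$
By (4), this equation contracts at rate $c$. So it has a stationary solution $Y^a(u)$, $u\in\mathbb R$, for a given two-sided Brownian motion. We use the same Brownian motion for all $a$.

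We have $|\partial_aF_a(y)|=|\mathrm{Cov}_{\mu_a^y}(V,|V|^2)|\le n^{3/2}$. Contraction then gives
$$|Y^a(u)-Y^{a'}(u)|\le n^{3/2}|a-a'|/c. \tag{6}$$

Define $h$ by $e^{-h}=1-\theta$, and put $Y_t^*=Y^{a_t}(th)$. By variation of constants,
$$Y^a(th+h)=(1-\theta)Y^a(th)+\int_0^he^{u-h}F_a(Y^a(th+u))\,du+\sigma\sqrt{\theta(2-\theta)}\,g_{t+1},$$
$$Y^a(0)=\int_{-\infty}^0e^uF_a(Y^a(u))\,du+\sigma g_0 .$$
Here the $g_t$ are independent standard Gaussians, given by Wiener integrals. We use them in (3).

Let $2\le p\le L^7$ and $\epsilon_t=\|Y_t-Y_t^*\|_p$. Under $\mu_{a_0}$, each $V_i^2$ is stochastically dominated by an exponential variable of mean $1/a_0$. Since $F_a$ is a conditional expectation, $\epsilon_0\lesssim2^{-L/2}$.

For $u\le h$ we have $\|Y^a(th+u)-Y^a(th)\|_p\lesssim\sqrt\theta$. Together with (4) and (6), this gives
$$\epsilon_{t+1}-(1-c\theta)\epsilon_t\lesssim\theta^{3/2}.$$
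Hence
$$\epsilon_t\lesssim(1-c\theta)^t2^{-L/2}+2^{-2L}.$$
For $p=L^7$, this bound is below $\rho/e$, and Markov's inequality proves the first claim.

For the second, take $p=2$. Since $\mathsf E|Y_t^*|^2=\mathsf E_{\mu_{a_t}}|V|^2+n\sigma^2$, the sum in the statement differs from $\theta^2\sum_{t<T}\mathsf E_{\mu_{a_t}}|V|^2$ by $\lesssim\theta/c+a_02^{-2L}$. By (2), the latter is a Riemann sum for $\ln Z(0)-\ln Z(a_0)$, with error at most $a_0\theta^2n^2$. Finally, $[0,1/\Delta]^n\subseteq K$ gives
$$1-ne^{-a_0/\Delta}\le a_0^nZ(a_0)\le1 .\qquad\square$$

### 4.2 Smoothness

**Lemma 4.2** *As functions of $g$, all coordinates of $Y_t$ and $M_t$ are $\Lambda$-tame with $\Lambda=64/\sigma^3$. Their $L^p$ norms are at most $1+\sigma\sqrt p$.*

**Proof.** We have $M_t\in[0,1]^n$, and $Y_t$ is a point of $[0,1]^n$ plus $\sigma$ times a standard Gaussian. This gives the moment bounds.

For a map $X$ into $\mathbb R^n$, regard $X^{(k)}=\nabla^kX/k!$ as a matrix with $n$ rows, and let $\|\cdot\|$ be the operator norm. Put $X_t=Y_t/\sigma$ and $f(x)=F_{a_t}(\sigma x)/\sigma$. A linear function with unit gradient has variance at most $\sigma^2$ under $\mu_a^y$, so Lemma 3.1 gives $\|f^{(r)}\|\le1$ for $r\ge1$.

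By the chain rule, $(f\circ X_t)^{(k)}$ is the symmetrization of
$$\sum_{r\ge1}\ \sum_{\substack{k_1+\dots+k_r=k\\ k_i\ge1}}f^{(r)}\cdot\big(X_t^{(k_1)}\otimes\dots\otimes X_t^{(k_r)}\big). \tag{7}$$
Operator norms multiply under tensor products, and symmetrization does not increase them.

Fix $g$. Since $g_{t+1}$ is a new block of variables,
$$\|X_{t+1}^{(1)}\|^2\le(1-c\theta)^2\|X_t^{(1)}\|^2+2\theta .$$
Hence $\|X_t^{(1)}\|^2\le2/c$, and so $\|X_t^{(1)}\|/\Lambda\le c/16$.

Let $B_t=\sum_{k\ge2}\|X_t^{(k)}\|\Lambda^{-k}$ and $w_t=\|X_t^{(1)}\|/\Lambda+B_t$. By (4) and (7),
$$B_{t+1}\le(1-c\theta)B_t+\theta\sum_{r\ge2}w_t^r .$$
If $B_t\le c/16$, then $w_t\le c/8$ and the last sum is at most $c^2/32$, so $B_{t+1}\le c/16$. As $B_0=0$, we get $w_t\le c/8$ for all $t$.

The series in the definition of tameness is thus at most $\sigma w_t\le1$ for a coordinate of $Y_t$. By (7), it is at most $\sigma\sum_{r\ge1}w_t^r\le1$ for a coordinate of $M_t$. □

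### 4.3 Locality

For a coordinate $i$ and a set $J$ of constraints, put $I(i,J)=\{i\}\cup\bigcup_{j\in J}S_j$. Let $\partial(i,J)$ consist of the constraints outside $J$ that involve a coordinate of $I(i,J)$. Note that $F_{a,J}(y)_i$ depends only on the coordinates of $y$ in $I(i,J)$.

**Lemma 4.3** *If $N_j(y)\le1-\rho$ for every $j\in\partial(i,J)$, then*
$$|F_a(y)_i-F_{a,J}(y)_i|\le|\partial(i,J)|\,\delta .$$

**Proof.** Under the product measure $\mu_{a,\emptyset}^y$, coordinate $l$ has log-density $\ln v-av^2-(v-y_l)^2/2\sigma^2$, up to a constant. Beyond $v_0=\max(y_l,0)+\sigma$, its derivative is at most $-(v-v_0)/\sigma^2$. Comparison with a half-normal variable gives $\mathsf P(V_l>v_0+u\sigma)\le e^{-u^2/2}$ for $u\ge0$.

Let $j\in\partial(i,J)$. By (1) and monotonicity, $N_j(V)>1$ requires $V_l>|y_l|+\rho/\sqrt\Delta$ for some $l\in S_j$. This has probability at most $\Delta e^{-(L^4-1)^2/2}\le\delta$. By Harris's inequality, the same bound holds under $\mu_{a,J'}^y$, where $J'$ consists of all constraints outside $\partial(i,J)$.

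So $\mu_a^y$ is obtained from $\mu_{a,J'}^y$ by excluding an event of probability at most $|\partial(i,J)|\delta$. Since $0\le V_i\le1$, the mean of $V_i$ changes by at most this amount. Under $\mu_{a,J'}^y$, the coordinates in $I(i,J)$ are subject only to the constraints in $J$ and are independent of the others. So the mean of $V_i$ there is $F_{a,J}(y)_i$. □

Call a set of $s$ constraints *scattered* if its pairwise distances in the adjacency graph are at least $3$, and it becomes connected when pairs at distance $3$ are joined.

**Lemma 4.4** *(a) Every connected set of at least $s\Delta^4$ constraints contains a scattered set. There are at most $m(e\Delta^6)^s$ scattered sets.*

*(b) If $R$ is scattered, $V\sim\mu_a$ and $0<\lambda<1$, then*
$$\mathsf P\big(N_j(V)>1-\lambda\text{ for all }j\in R\big)\le(2\Delta\lambda)^s .$$

**Proof.** (a) Degrees are less than $\Delta^2$, so balls of radius $2$ and $3$ have at most $\Delta^4$ and $\Delta^6$ elements. Start from any element of the connected set. While fewer than $s$ elements have been chosen, their balls of radius $2$ do not cover the set. By connectivity, some element is then at distance exactly $3$ from the chosen ones, and we add it.

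For the count, recall that a graph of maximum degree $b$ has at most $(eb)^s$ connected sets of size $s$ through a given vertex.

(b) No constraint meets two of the sets $S_j$, $j\in R$. So, given all other coordinates, the blocks $V_{S_j}$ are independent. Each has density proportional to $\prod_l v_l\,e^{-a|v|^2}$ on a down-closed set $E\subseteq\{N_j\le1\}$. The subset $(1-\lambda)E$ has probability at least $(1-\lambda)^{2\Delta}\ge1-2\Delta\lambda$, and $N_j\le1-\lambda$ on it. □

### 4.4 Replacing the noise

**Proof of Theorem 1.1.** Choose the seed uniformly. Let $\xi_{t,i}$ be independent uniform variables on $[0,1]$, used only in the analysis, and put
$$z_{t,i}=\Phi^{-1}\big((u_{t,i}+\xi_{t,i})/q\big).$$
Then $z$ is $4d$-wise Gaussian.

*The tests.* For $h\in\{2,6\}$ define
$$b_{j,h}(y)=\mathsf P\big(N_j(y+\sigma G)>1-h\rho\big).$$
Since $\mathsf P(\sigma|G_{S_j}|>\rho)\le\delta$, inequality (1) shows that
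$$b_{j,h}(y)\le\delta\ \text{ if }N_j(y)\le1-(h+1)\rho,\qquad b_{j,h}(y)\ge1-\delta\ \text{ if }N_j(y)>1-(h-1)\rho. \tag{8}$$

For a scattered set $R$, let $\phi_R(y)=\prod_{j\in R}b_{j,6}(y)$. By (8), $\phi_R(Y_t)\le\delta$ unless $N_j(Y_t)>1-7\rho$ for all $j\in R$. Lemma 4.1, and Lemma 4.4(b) with $\lambda=9\rho$, give
$$\mathsf E\phi_R(Y_t)\le(18\Delta\rho)^s+(s+2)\delta. \tag{9}$$

For a time $t$, a coordinate $i$, and an empty or connected set $J$ of fewer than $s\Delta^4$ constraints, let
$$\phi_{t,i,J}(w,y)=\big(w-F_{a_t,J}(y)_i\big)^2\prod_{j\in\partial(i,J)}\big(1-b_{j,2}(y)\big).$$
Evaluate this at $(M_{t,i},Y_t)$. Either Lemma 4.3 applies, or some factor of the product is at most $\delta$ by (8). In both cases
$$\phi_{t,i,J}(M_{t,i},Y_t)\le\delta. \tag{10}$$

Each test depends on $\ell=L^{O(1)}$ variables. By Lemma 3.1, it satisfies the hypothesis of Lemma 3.4 with $\tau=\sigma/(2\sqrt\ell)$ and $\ln A=L^{O(1)}$. Fix $D$ and $\ln(1/\eta)$ to be a power of $L$ large enough for all tests, with $D\ge\sigma^{-2}$ and $\eta\le\delta/3$. The degree in Lemma 3.3 is then at most $L^{C_1}$ for a constant $C_1$, which is the one used in V1.

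*The proxies.* By Lemma 4.2, each $M_{t,i}$ has a proxy $\hat M_{t,i}$. Define polynomials $\hat Y_t$ by (3), with $\hat M_t$ in place of $M_t$. The difference $\hat Y_{t,i}-Y_{t,i}$ is a combination of the differences $\hat M_{t',i}-M_{t',i}$ with nonnegative weights summing to at most $1$. So $\hat Y_{t,i}$ is a proxy for $Y_{t,i}$. From now on, all proxies are evaluated at $z$.

We claim that, except with probability $2^{-4L}$, the following hold for all indices:

- (G1) $|z-z'|_\infty\le2^{-10L}$.
- (G2) $|\hat Y_{t,i}|\le3$ and $|\hat M_{t,i}|\le3$.
- (G3) $\phi_R(\hat Y_t)<1/2$.
- (G4) $\phi_{t,i,J}(\hat M_{t,i},\hat Y_t)\le\sqrt\delta$.

For (G1), we have $|z_{t,i}-z'_{t,i}|=O(q^{-1/2})$ unless $u_{t,i}$ is within $\sqrt q$ of $0$ or $q-1$. So (G1) fails with probability $\lesssim2^{-11L}$.

For (G2), use the moment of order $p=\sigma^{-2}$ in Lemmas 3.3 and 4.2. Each inequality fails with probability at most $\eta+3^{-p}(2^p+\eta)\le\delta$.

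For (G3), combine Lemma 3.4, (9) and Markov's inequality. Since $18e\Delta^7\rho<1/8$, the probability that (G2) holds and (G3) fails is
$$\lesssim T(e\Delta^6)^s\big((18\Delta\rho)^s+\delta\big)\lesssim2^{-6L}.$$

For (G4), the number of triples $(t,i,J)$ is $\lesssim Te^{L^6}$. By Lemma 3.4 and (10), each violates (G4) on the event (G2) with probability $O(\sqrt\delta)$. This proves the claim.

*The computed walk follows the proxies.* Assume (G1)–(G4). We show by induction that
$$|\tilde Y_t-\hat Y_t|\le2^{-2L}. \tag{11}$$
For $t=0$ this follows from (G1). Suppose it holds at time $t$.

A constraint that is tight at $\tilde Y_t$ has $N_j(\hat Y_t)>1-5\rho$. By (8) and (G3), no scattered set consists of such constraints. So by Lemma 4.4(a), every component of tight constraints has fewer than $s\Delta^4$ elements. Also $|\tilde Y_t|_\infty\le4$, so the drift subroutine does not take its default branch.

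Fix $i$ and let $J=J_i(\tilde Y_t)$. No constraint in $\partial(i,J)$ is tight at $\tilde Y_t$. Each of them therefore has $N_j\le1-3\rho$ at both $\tilde Y_t$ and $\hat Y_t$, and Lemma 4.3 applies at both points. By (8), the product in $\phi_{t,i,J}$ is at least $1/2$ at $\hat Y_t$, so (G4) gives
$$|\hat M_{t,i}-F_{a_t,J}(\hat Y_t)_i|\le2\delta^{1/4}.$$

Thus $\hat M_{t,i}$ is within $2^{-3L}$ of $F_{a_t}(\hat Y_t)_i$, and the output of the subroutine is within $2^{1-3L}$ of $F_{a_t}(\tilde Y_t)_i$. By (4) and (G1),
$$|\tilde Y_{t+1}-\hat Y_{t+1}|\le(1-c\theta)2^{-2L}+3\sqrt n\,\theta\,2^{-3L}+2\sqrt n\,2^{-10L}\le2^{-2L}.$$
This proves (11).

*The output.* The second and fourth moments of $\hat Y_{t,i}$ are the same under $z$ as under $g$. Use (11) when (G1)–(G4) hold, and Cauchy–Schwarz on the complementary event. This gives
$$\big|W_t-\mathsf E|\hat Y_t|^2\big|\lesssim2^{-2L}.$$
Also $\big|\mathsf E|\hat Y_t|^2-\mathsf E|Y_t|^2\big|\lesssim\eta'\le\delta$. The weights in V3 sum to $T\theta^2=2^L$. So by Lemma 4.1, the logarithm of the output differs from $\ln\mathrm{vol}(K)$ by $\lesssim2^{-L}$, which is less than $\varepsilon/2$. □

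## 5 Applications and a lower bound

**Proof of Corollary 1.2.** (a) Scale each column of $A$ so that its largest entry is $1$. This changes the volume by a known factor. Apply Theorem 1.1 with $\|x\|_j=\sum_iA_{ji}|x_i|$.

(b) For an element $j$, let $\|x\|_j$ be the maximum of $\sum_{i\in C}|x_i|$ over chains $C$ with least element $j$. It can be evaluated by dynamic programming. These seminorms define a normalized $\Delta$-sparse packing body, namely the chain polytope. By Stanley's theorem [23], its volume is the number of linear extensions divided by $n!$. □

The usual convex hull argument [11, 2] also applies to packing bodies.

**Proposition 5.1** *For $\Delta=n$ and a constraint given by an oracle, a deterministic algorithm needs $e^{\Omega(\Delta)}$ queries to achieve relative error $1/2$.*

**Proof.** Use a single constraint, and answer $Q$ queries according to the Euclidean unit ball $B$. Let $B'$ be the convex hull of the accepted points and $e_1,\dots,e_n$, together with all their sign changes. Both $B$ and $B'$ define normalized packing bodies consistent with the answers.

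For $|y|\le1$, the function $x\mapsto\sum_i|x_iy_i|$ is $1$-Lipschitz, and its mean on the unit sphere is at most $\sqrt{2/\pi}+o(1)$. By concentration of measure, all but a fraction $(Q+n)e^{-\Omega(n)}$ of the points $x\in B$ satisfy
$$\max_{y\in B'}\langle x,y\rangle\le0.9<|x|^2 .$$
These points lie outside $B'$. So the two volumes are within a factor of $3$ only if $Q=e^{\Omega(n)}$. □

## 6 Concluding remarks

1. We have not optimized the exponent in Theorem 1.1. For fixed $\Delta$, a polynomial-time algorithm remains open.

2. The derivative bounds of Lemma 4.2 use only strong logconcavity. Sparsity enters when we certify the drift from a few coordinates. A certificate of this kind for dense constraints, where many nearly parallel facets can be tight at once, is the main obstacle to extending the method to all polytopes.

3. The sample space in V2 depends only on $n$, $\Delta$ and $\varepsilon$. The same list of noise sequences works for every body in the class.
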